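# The price of irrelevant features for the Lasso in mixture of experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine nonparametric rates of the Lasso in softmax-gated Gaussian mixture of experts (SGMoE) models. The target is a two-component Gaussian mixture whose weight is an $\alpha$-Hölder function of $d$ out of $p$ independent uniform features. The fitted model has a scalar response, unit variances, bounded means, and a gating bound and number of experts at most polynomial in the sample size $n$. The gating bound is at least $n^3$. Rates are worst-case over targets, in probability, for the in-sample Kullback–Leibler loss, up to factors $n^{o(1)}$. If $p/n\to\infty$ and $\ln p=n^{o(1)}$, the best rate over all penalty levels and all numbers $K\ge2$ of experts is $n^{-\alpha/(2\alpha+d+2)}$. So the rate $n^{-1/2}$, which Nguyen, Nguyen, Chamroukhi and McLachlan conjectured for a suitable function space, fails on each of these classes. For fixed $p$, we find the risk as a function of both tuning parameters. With at least $n$ experts, the best penalty gives $n^{-2\alpha/(2\alpha+d_*)}$, where $d_*=p(d+2)/(p+2)$. In that case one irrelevant feature already makes the Lasso polynomially suboptimal.

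## 1 Introduction

### 1.1 Mixture of experts

A mixture of experts (MoE; Jacobs et al., 1991) is a conditional mixture in which both the weights and the components depend on the features. When features are numerous, it is natural to penalize the $l_1$-norm $\|\psi\|_1$ of all gating and expert slopes. For a well-specified SGMoE model with $K$ experts and bounded parameters, Nguyen et al. (2020) proved that this Lasso satisfies

$$
\mathbb E\,\mathrm{KL}_n(s_0,\hat s)\le(1+\kappa^{-1})\inf_\psi\big\{\mathrm{KL}_n(s_0,s_\psi)+\lambda\|\psi\|_1\big\}+\lambda+C_{1n}\sqrt{K/n}. \tag{1}
$$

Here $\kappa\ge148$, the factor $C_{1n}$ is logarithmic in $n$, and $\lambda$ must exceed a threshold larger than $K/\sqrt n$.

They conjectured that an approximation theory on a suitable space would turn (1) into the rate $n^{-1/2}$, and left minimax questions open. Two things are needed to settle this for a given space. One is the $l_1$-cost of approximation by softmax gates. The other is the behavior of the Lasso at penalties below the threshold.

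### 1.2 Related literature

Inequality (1) continues the work of Massart and Meynet (2011), Meynet (2013) and Devijver (2015). For linear dictionaries, Massart and Meynet (2012) derive rates on interpolation spaces from such inequalities. Städler et al. (2010) obtain faster rates for mixtures of regressions under margin and design conditions.

Classical approximation rates for MoE models are expressed in the number of experts (Zeevi et al., 1998; Jiang and Tanner, 1999; Mendes and Jiang, 2012). Montuelle and Le Pennec (2014) penalize the model dimension. More recently, He et al. (2026) give risk bounds for learning a router by aggregation, and Ghosh et al. (2026) give least-squares oracle inequalities and minimax bounds governed by the parameter count.

### 1.3 Main contributions

We work in the setting of the abstract, which Section 2 makes precise.

1. An $l_1$-budget $M$ gives approximation error $M^{-2\alpha/(d+2)}$, up to logarithms, and no better in general, however many experts are used (Theorem 1).
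2. When $p/n\to\infty$ and $\ln p=n^{o(1)}$, the best-tuned Lasso has rate $n^{-\alpha/(2\alpha+d+2)}$ (Theorem 2).
3. When $p$ is fixed, we find the worst-case risk exponent for each pair $(K,\lambda)$ (Theorem 3).

The lower bounds hold simultaneously in $(K,\lambda)$, so they cover data-driven and oracle tuning.

**Notations.** We write $\phi$ for the standard normal density, $P$ for the uniform law on a unit cube, and $P_n$ for the empirical law of the features. Constants $c,C>0$ depend only on quantities held fixed. We write $U\preceq V$ if $U\le n^{o(1)}V$, with a deterministic $o(1)$ that is uniform in the target, the parameters and the tuning. "With high probability" (w.h.p.) means with probability tending to one, uniformly in the target.

**Paper organization.** Section 2 describes the setting. Section 3 states and discusses the theorems, and derives them from auxiliary results. Section 4 concludes. The supplement proves the auxiliary results.

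## 2 Problem setup

### 2.1 High-dimensional SGMoE models

For $x\in[0,1]^p$, put $w_k(x)=\gamma_{k0}+\gamma_k^\top x$ and $\mu_k(x)=\beta_{k0}+\beta_k^\top x$. Define

$$
Z(x)=\sum_{k=1}^Ke^{w_k(x)},\qquad g_k(x)=\frac{e^{w_k(x)}}{Z(x)},\qquad s_\psi(y|x)=\sum_{k=1}^Kg_k(x)\,\phi\big(y-\mu_k(x)\big).
$$

The conditional mean is $u_\psi=\sum_kg_k\mu_k$. The penalty $\|\psi\|_1=\sum_k(\|\gamma_k\|_1+\|\beta_k\|_1)$ leaves out the intercepts.

**Collection of models.** Fix $A_\beta\ge1$ and $B\ge3$. Let $S_K$ be the set of parameters with $K$ experts such that, on $[0,1]^p$,

$$
|\beta_{k0}|+|\beta_k^\top x|\le A_\beta,\qquad|\gamma_{k0}|+|\gamma_k^\top x|\le A_\gamma .
$$

This is the class of Nguyen et al. (2020) with a scalar response and unit variances. In all statistical results we assume

$$
n^3\le A_\gamma\le n^B,\qquad 2\le K\le n^B. \tag{2}
$$

**Targets.** For a function $h$ with values in $[-1,1]$, let

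$$
s_h(y|x)=\frac{1+h(x)}2\,\phi(y-1)+\frac{1-h(x)}2\,\phi(y+1).
$$

Its conditional mean is $h$. Fix $\alpha>0$ and $d\ge1$. Let $\mathcal F$ be the set of $f:\mathbb R^d\to[-\frac12,\frac12]$ with Hölder norm $\|f\|_{C^\alpha}\le1$, viewed as functions of the first $d$ features. Any other $d$ features would do, by symmetry. We observe $n$ independent pairs with $x_i\sim P$ and $Y_i\sim s_f(\cdot|x_i)$, where $f\in\mathcal F$.

### 2.2 Minimum contrast estimation

**Loss.** As in (1), we use $\mathrm{KL}_n(s,t)=n^{-1}\sum_i\mathrm{KL}(s(\cdot|x_i),t(\cdot|x_i))$. The same divergence integrated against $P$ is denoted by $\mathrm{KL}_P$.

**Lasso estimator.** For $\lambda\ge0$, let $\hat s_{K,\lambda}=s_{\hat\psi}$, where $\hat\psi$ is any global minimizer over $S_K$ of

$$
-\frac1n\sum_{i=1}^n\ln s_\psi(Y_i|x_i)+\lambda\|\psi\|_1 .
$$

## 3 Main results

Throughout, we set

$$
a=\frac{2\alpha}{2\alpha+d+2}\in(0,1).
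$$

**Theorem 1 ($l_1$-cost of approximation).** *Consider models with any number of experts, arbitrary gates, unit variances and $|\mu_k|\le A_\beta$. There is $f_*\in\mathcal F$ such that, for all $p\ge d$ and all sufficiently large $M$:*

*(i) For every $f\in\mathcal F$, some $\psi$ with $\|\psi\|_1\le M$ has $\mathrm{KL}_P(s_f,s_\psi)\le M^{-2\alpha/(d+2)}(\ln M)^C$.*

*(ii) Every $\psi$ with $\|\psi\|_1\le M$ has $\mathrm{KL}_P(s_{f_*},s_\psi)\ge M^{-2\alpha/(d+2)}(\ln M)^{-C}$.*

*Hence $\sup_{f\in\mathcal F}\inf_\psi\{\mathrm{KL}_P(s_f,s_\psi)+\lambda\|\psi\|_1\}$ equals $\lambda^a$ up to logarithmic factors as $\lambda\to0$.*

**Theorem 2 (Many features).** *Assume (2), $p/n\to\infty$ and $\ln p=n^{o(1)}$. Fix $\varepsilon\in(0,\frac12)$.*

*(i) If $f\in\mathcal F$, $K\ge\sqrt n$ and $\lambda=n^{-1/2+\varepsilon}$, then w.h.p. $\mathrm{KL}_n(s_f,\hat s_{K,\lambda})\le n^{-a/2+\varepsilon}$.*

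*(ii) There are targets $f=f_n\in\mathcal F$ such that w.h.p., simultaneously for all $K$ in (2) and all $\lambda\ge0$,*

$$
\mathrm{KL}_n(s_f,\hat s_{K,\lambda})\ge n^{-a/2-\varepsilon}.
$$

For fixed $p$, define (with $0^{-p/2}=\infty$)

$$
V=\frac{\min\{K,(n\lambda)^{-p/2},n\}}n,\qquad R(K,\lambda)=\min\big\{1,\ K^{-2\alpha/d}+\lambda^a+V\big\}.
$$

**Theorem 3 (Risk curve).** *Assume (2), and fix $p\ge d$ and $\varepsilon>0$.*

*(i) For $f\in\mathcal F$, w.h.p. $\mathrm{KL}_n(s_f,\hat s_{K,\lambda})\le n^\varepsilon R(K,\lambda)$ for all $K$ in (2) and all $\lambda\ge0$.*

*(ii) There is $f\in\mathcal F$, independent of $n$ and $\varepsilon$, such that w.h.p. $\mathrm{KL}_n(s_f,\hat s_{K,\lambda})\ge n^{-\varepsilon}R(K,\lambda)$ for all $K$ in (2) and all $\lambda\ge0$.*

*In particular, if $K\ge n$, the best worst-case rate is attained at $\lambda=n^{-(p+2)/(p+2a)}$ and equals*

$$
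n^{-2\alpha/(2\alpha+d_*)+o(1)},\qquad d_*=\frac{p(d+2)}{p+2}.
$$

### 3.1 Discussion and perspectives

**The conjectured rate.** Since $a<1$, Theorem 2 excludes the rate $n^{-1/2}$ for every finite $\alpha$, whatever $K$ and $\lambda$. That rate is approached as $\alpha\to\infty$. The conjecture does not name its space, so we rule out these classes rather than every possible reading of it.

**The price of irrelevant features.** The usual rate for $d$ relevant variables is $n^{-2\alpha/(2\alpha+d)}$, plus a term of order $(\ln p)/n$ for finding them (Stone, 1982; Yang and Tokdar, 2015). For a Lipschitz function of one feature and $K\ge n$, our theorems give:

| Features | Best rate of the Lasso |
|---|---|
| $p=1$ | $n^{-2/3}$ |
| $p=2$ | $n^{-4/7}$ |
| $p$ fixed and large | close to $n^{-2/5}$ |
| $p\gg n$, as in Theorem 2 | $n^{-1/5}$ |

**An informal explanation.** Resolution $1/N$ in $d$ features takes about $N^d$ experts with slopes of order $N^2$. Each such expert costs $\lambda N^2$ and can gain about $1/n$ by fitting noise. Tilting its gate in a few more directions changes its cost only by a constant factor. For fixed $p$, the Lasso can therefore afford to fit noise up to $N=(n\lambda)^{-1/2}$ in all $p$ directions.

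### 3.2 Comparison with the state-of-the-art

**The $l_1$-oracle inequality.** For $p\gg n$, the best rate is the penalized approximation error of Theorem 1 at $\lambda=n^{-1/2}$. In this sense, the power of $n$ in the threshold for (1) cannot be improved. Theorem 2(i) reaches this rate under misspecification, with a penalty that does not grow with $K$ or $A_\gamma$.

For fixed $p$ and $K\ge n$, the threshold is far too large: the best penalty is below $1/n$.

**Bounds based on parameter counts.** For fixed $p$, taking $\lambda=0$ and $K\asymp n^{d/(2\alpha+d)}$ in Theorem 3 recovers the usual rate. This agrees with the parameter-count bounds in Section 1.2. The loss from $d$ to $d_*$ comes from using the $l_1$-penalty in place of a choice of $K$. To our knowledge, the exponents involving the $l_1$-budget or $\lambda$ have not appeared in that literature.

### 3.3 Proofs of the theorems

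Let $H(x)^2=\int(\sqrt{s_\psi}-\sqrt{s_f})^2dy$ and $H_n^2=P_nH^2$, so that $H_n^2\le\mathrm{KL}_n$. Put

$$
G(\psi)=\sum_i\ln\frac{s_\psi}{s_f}(Y_i|x_i),\qquad\hat M=\|\hat\psi\|_1,\qquad y_n=4\sqrt{\ln n}.
$$

Hats denote evaluation at $\hat\psi$. We take $n$ large and work on the event $\max_i|Y_i|\le y_n$, which holds w.h.p.

**Lemma 4 (Comparison).** *Let $s,t$ be location mixtures of $\phi$ with locations in a fixed interval $[-A,A]$, and let $H$ be their Hellinger distance. Their means differ by at most $CH$, and*

$$
\mathrm{KL}(t,s)\preceq H^2+n^{-2},\qquad\sup_{|y|\le y_n}|s(y)/t(y)-1|\preceq H+n^{-1}.
$$

Since $\ln z\le z-1$, it follows that

$$
G(\psi)\preceq nH_n+1. \tag{3}
$$

**Lemma 5 (Construction).** *Fix $m\ge1$ and $\alpha'>0$. Let $h:\mathbb R^m\to[-\frac12,\frac12]$ satisfy $\|h\|_{C^{\alpha'}}\le L$, where $L\ge1$, and let $N\ge CL^{1/\alpha'}$ be an integer. There is $h'$ with $|h'|\le\frac34$ and $|h'-h|\le CLN^{-\alpha'}$ on $[0,1]^m$ with the following property. For each $\theta\in[0,1]$, $s_{\theta h'}$ is an SGMoE density with at most $C(N\ln N)^m$ experts, constant means $\pm1$, and gating coefficients bounded by $CN^2$. Its normalizer satisfies $Z\ge1$ and does not depend on $h$ or $\theta$.*

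In the next two lemmas, a *model on $[0,1]^m$* has any number of experts, $|\mu_k|\le A_\beta$, $\|\gamma_k\|_\infty\le n^B$, and arbitrary gating intercepts. We say that it has *resolution* $r\ge1$ if at most $r^m$ experts satisfy $\|\gamma_k\|_\infty>r^2$. This holds whenever

$$
K\le r^m\qquad\text{or}\qquad\|\psi\|_1\le r^{m+2}. \tag{4}
$$

**Lemma 6 (Compression).** *Fix $m$. For each integer $1\le r\le n$, there is a set $\mathcal N_r$ of SGMoE densities, with means bounded by $A_\beta+1$ and $\ln|\mathcal N_r|\le r^m(\ln n)^C$, with the following property. For every model $\psi$ of resolution $r$ and every probability measure $\nu$ on $[0,1]^m$, some $s\in\mathcal N_r$ satisfies*

$$
\sup_{|y|\le y_n}\big|\ln s(y|x)-\ln s_\psi(y|x)\big|\le n^{-2}
$$

*outside a set of $\nu$-measure at most $n^{-2}$. Outside that set, the Hellinger distance and the difference of means are $O(n^{-2})$.*

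**Lemma 7 (A target that is hard on every cube).** *Given a sequence $\theta_n\in[n^{-1/4},1]$, there is $f_*\in\mathcal F$, of arbitrarily small $C^\alpha$-norm, such that the following holds for all large $n$. Let $x_Q+\rho[0,1]^d$ be a dyadic subcube of $[0,1]^d$. Let $\psi$ be a model on $[0,1]^d$ of resolution $r$, where $r/\rho\le n^{1/(1+\alpha)}$. Then*

$$
P\Big\{x:\ |u_\psi(x)-\theta_nf_*(x_Q+\rho x)|\ge\theta_n(\rho/r)^\alpha(\ln n)^{-C}\Big\}\ge c .
$$

Fixing the last $p-d$ features changes only the intercepts of a model. We call the result a *slice*. If $\psi$ satisfies (4) with $m=d$, so do all its slices. Lemma 7 then applies in dimension $p$ by Fubini's theorem.

**Competitors.** Consider a model that satisfies the bounds defining $S_K$, has fewer than $K$ experts, and has $Z\ge1$. Add experts with zero slopes, zero mean and gating intercept $-A_\gamma$. This lowers $G$ by at most $nKe^{-A_\gamma}\le1$. Every such model therefore satisfies

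$$
\hat G-n\lambda\hat M\ge G(\psi)-n\lambda\|\psi\|_1-1. \tag{5}
$$

Define the scores

$$
T_i=\frac{\phi(Y_i-1)-\phi(Y_i+1)}{2s_f(Y_i|x_i)} .
$$

They satisfy $|T_i|\le2$, $\mathbb E[T_i|x_i]=0$ and $\mathbb E[T_i^2|x_i]\ge c$. If $|h|\le\frac34$, then $(s_h/s_f)(Y_i|x_i)=1+(h-f)(x_i)T_i\ge\frac16$. Hence

$$
G(s_h)\ge\sum_i(h-f)(x_i)T_i-C\sum_i(h-f)(x_i)^2. \tag{6}
$$

**Proposition 8 (Basic inequality).** *Let $\theta\in(0,1]$ be deterministic and $f\in\theta\mathcal F$. W.h.p., for all $K$, $\lambda$ and $r\in[1,n]$ with $r^d\le K$,*

$$
n\lambda\hat M-\hat G\preceq n\theta^2r^{-2\alpha}+n\lambda(r^{d+2}-1)+1 .
$$

**Proposition 9 (Deviations for large $p$).** *Under the assumptions of Theorem 2, the following hold w.h.p. for all $K$ and $\psi\in S_K$, with $M=\|\psi\|_1$.*

*(a) For every power of two $\delta\in[1/(2n),1]$ with $\delta M\le1$,*

$$
G+\tfrac n2H_n^2\preceq n\delta M\max_kP_ng_k+M/\delta+\sqrt n .
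$$

*(b) For every power of two $t\in[n^{-1/2},1]$,*

$$
\Big|(P_n-P)\min\Big\{\frac{|u_\psi-f|}t,1\Big\}\Big|\preceq\Big(\frac{M+1}{t\sqrt n}\Big)^{1/2},\qquad\max_k|(P_n-P)g_k|\preceq\Big(\frac{M+1}{\sqrt n}\Big)^{1/2}.
$$

**Proposition 10 (Deviations for fixed $p$).** *Fix $p$. The following hold w.h.p. for all $K$ and $\psi\in S_K$, with $D=\min\{K,(1+\|\psi\|_1)^{p/(p+2)},n\}$.*

*(a) $G+nH_n^2\preceq D$.*

*(b) $G\preceq\sqrt{D(nH_n^2+1)}$.*

*(c) $P\{|u_\psi-f|\ge2t\}-P_n\{|u_\psi-f|\ge t\}\preceq\sqrt{D/n}$ for all $t\ge1/n$.*

**Proof of Theorem 1.** For (i), apply Lemma 5 with $m=d$, $\alpha'=\alpha$ and $N=\lfloor c(M/\ln^dM)^{1/(d+2)}\rfloor$. By data processing, $\mathrm{KL}(s_f,s_{f'})$ is at most the divergence between the two Bernoulli mixing laws. This is at most $C(f-f')^2$.

For (ii), apply Lemma 7 with $\theta_n=\rho=1$, $r=M^{1/(d+2)}$ and $n=\lceil M^{1+\alpha}\rceil$. Then use $|u_\psi-f_*|\le CH$ from Lemma 4. The last assertion follows by taking $M=\lambda^{a-1}$. ∎

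**Proof of Theorem 2(i).** Proposition 8 with $\theta=1$ and $r=\lambda^{-1/(2\alpha+d+2)}$ gives $n\lambda\hat M-\hat G\preceq n\lambda^a$. By (3), $\hat M\preceq1/\lambda$, so $\hat M=o(\sqrt n)$. We may thus add Proposition 9(a) with $\delta\asymp n^{-1/2}$ and obtain

$$
\tfrac n2\hat H_n^2+n\lambda\hat M\preceq\sqrt n(\hat M+1)+n\lambda^a .
$$

The term $\sqrt n\hat M$ is absorbed on the left, because $n\lambda=n^{1/2+\varepsilon}$. Lemma 4 gives $\mathrm{KL}_n\preceq\lambda^a=n^{-a/2+a\varepsilon}$. ∎

**Proof of Theorem 2(ii).** Fix a sufficiently small $\eta>0$. Let $\theta\asymp n^{-\eta}$ be a power of two, and let $f=\theta f_*$ with $f_*$ from Lemma 7. Fix any $(K,\lambda)$. We may assume that $\hat H_n^2\le n^{-a/2}$, since otherwise we are done. By (3),

$$
\hat G\preceq n^{1-a/4}. \tag{7}
$$

*Step 1: the penalty satisfies $\lambda\ge c/\sqrt n$.* An $N\times n$ matrix with independent, centered, isotropic sub-Gaussian rows has least singular value at least $\sqrt N-C\sqrt n$, with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). Apply this to $N=C'n$ standardized features, with $C'$ a large constant.

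Taking least-norm solutions shows that any bounded vector in $\mathbb R^n$ equals $(w(x_i))_i$ for an affine $w$ whose coefficients have $l_1$-norm at most $C\sqrt n$. So two experts, with means $\pm1$ and logits $w$ and $0$, realize $s_h$ with $h(x_i)=f(x_i)+T_i/8$. W.h.p.,

$$
G(s_h)=\sum_i\ln(1+T_i^2/8)\ge cn .
$$

Now (5) and (7) force $\lambda\ge c/\sqrt n$.

*Step 2: a first bound on $\hat M$.* Put

$$
r=\max\Big\{1,\min\big\{K^{1/d},(\theta^2/\lambda)^{1/(2\alpha+d+2)}\big\}\Big\},\qquad R=\theta^2r^{-2\alpha}.
$$

By Step 1, $cn^{-a/2-2\eta}\le R\le\theta^2$. In particular $R\ge n^{-1/2}$. Also $\lambda(r^{d+2}-1)\le R$, so Proposition 8 gives

$$
n\lambda\hat M-\hat G\preceq nR. \tag{8}
$$

Together with (7), this yields $\hat M\preceq n^{1/2-2\eta}$.

*Step 3: every fitted expert has small mass.* Lemma 4 gives $P_n|u_{\hat\psi}-f|\le Cn^{-a/4}$. Proposition 9(b) with $t=\theta$ then gives

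$$
P\min\{|u_{\hat\psi}-f|/\theta,1\}\preceq n^{-\eta/2}. \tag{9}
$$

Suppose that a fitted expert has mass $\pi=Pg_k\ge n^{-\eta}$. Since $g_k$ is log-concave, the set $\{g_k\ge\pi/2\}$ is convex. Its measure is at least $\pi/2$. For a set of slices of measure at least $\pi/4$, its section therefore has volume at least $\pi/4$.

The volume of a convex body is at most its inradius times its surface area, and the latter is at most $2d$ here. So each such section contains a dyadic cube $Q$ of side $\rho\asymp\pi$, together with its sup-norm $\rho$-neighborhood.

Fix such a slice. Call expert $l$ steep if $\rho\|\gamma_l-\gamma_k\|_\infty>3\ln n$, where only the first $d$ coordinates count. For $x\in Q$,

$$
\sum_{l\text{ steep}}g_l(x)\le\sum_{l\text{ steep}}e^{(w_l-w_k)(x)}\le n^{-3}\sum_{\sigma\in\{\pm1\}^d}\frac1{g_k(x+\rho\sigma)}\le n^{-2}.
$$

Deleting the steep experts thus changes the conditional mean on $Q$ by $O(n^{-2})$. Subtract $w_k$ from all remaining logits and rescale $Q$ to the unit cube. The resulting model has resolution $\sqrt{3\ln n}$.

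By Lemma 7 and Fubini's theorem, $|u_{\hat\psi}-f|\succeq\theta\pi^\alpha$ on a set of measure at least $c\pi^{d+1}$. Comparison with (9) gives $\pi^{\alpha+d+1}\preceq n^{-\eta/2}$. The second part of Proposition 9(b) now yields

$$
\max_kP_ng_k\preceq n^{-2\zeta},\qquad\zeta=\frac{\eta}{4(\alpha+d+1)} .
$$

*Step 4: conclusion.* Apply Proposition 9(a) with $\delta\asymp n^{-1/2+\zeta}$. Step 2 ensures that $\delta\hat M\le1$. We obtain

$$
\hat G\preceq n^{1/2-\zeta}\hat M+\sqrt n .
$$

Since $n\lambda\ge c\sqrt n$, inequality (8) now gives $\hat M\preceq R/\lambda\preceq R\sqrt n$.

By the definition of $r$, either $K\le r^d$ or $R/\lambda\le r^{d+2}$. In both cases all slices of $\hat\psi$ have resolution $rn^{o(1)}$. Lemma 7 with $\rho=1$ provides a power of two $t\le1$ with $t\succeq\sqrt R$ and

$$
P\min\{|u_{\hat\psi}-f|/t,1\}\ge c .
$$

By Proposition 9(b), replacing $P$ with $P_n$ costs at most $n^{o(1)}R^{1/4}=o(1)$. Hence $P_n|u_{\hat\psi}-f|\ge ct$, and $\hat H_n^2\succeq R\ge cn^{-a/2-2\eta}$. None of the events used depends on $(K,\lambda)$. Take $\eta<\varepsilon/2$. ∎

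**Proof of Theorem 3(i).** Write $R=R(K,\lambda)$. We always have

$$
R\ge n^{-2\alpha/(2\alpha+d)}. \tag{10}
$$

Indeed, if both $K^{-2\alpha/d}$ and $\lambda^a$ are below this value, then $K$ and $(n\lambda)^{-p/2}$ exceed $n^{d/(2\alpha+d)}$.

Proposition 8 with $r=R^{-1/(2\alpha)}$ and Proposition 10(a) give

$$
n\hat H_n^2+n\lambda\hat M\le L_n(\hat D+nR),\qquad L_n=n^{o(1)}.
$$

If $nV$ equals $K$ or $n$, then $\hat D\le nR$. Otherwise, use

$$
(1+M)^{p/(p+2)}\le1+\vartheta M+\vartheta^{-p/2}\qquad\text{with }\vartheta=n\lambda/(2L_n).
$$

In all cases,

$$
\hat H_n^2+\lambda\hat M\preceq R,\qquad\hat D\preceq nR. \tag{11}
$$

Lemma 4 completes the proof. ∎

**Proof of Theorem 3(ii).** Take $f_*$ from Lemma 7 with $\theta_n=1$. Multiply it by a smooth cutoff that vanishes for $x_1\le\frac34$ and equals one for $x_1\ge\frac78$, where $x_1$ denotes the first feature. If $f_*$ has small enough norm, the product $f$ lies in $\mathcal F$. Fix a sufficiently small $\eta>0$. We show that $\hat H_n^2\succeq Rn^{-C\eta}$, with $C$ independent of $\eta$.

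*Case 1: $K^{-2\alpha/d}\ge Rn^{-\eta}$ or $\lambda^a\ge Rn^{-\eta}$.* Under the first condition, (10) gives

$$
\hat D\le K\le(n^\eta/R)^{d/(2\alpha)}\le n^{d/(2\alpha+d)+C\eta}.
$$

Under the second, (11) gives $1+\hat M\preceq n^{\eta/a}R^{-(d+2)/(2\alpha)}$, and therefore

$$
\hat D\preceq(1+\hat M)^a(nR)^{1-a}\preceq n^{1-a+\eta}.
$$

Either way, $\hat D\le n^{1-c}$, and (4) holds with $m=d$ and $r=n^{C\eta}R^{-1/(2\alpha)}$. By (10), $8r\le n^{1/(1+\alpha)}$. Apply Lemma 7 to the slices restricted to $[\frac78,1]^d$ and rescaled. Proposition 10(c) then shows that $|u_{\hat\psi}-f|\succeq r^{-\alpha}$ at a positive fraction of the design points. Thus $\hat H_n^2\succeq Rn^{-C\eta}$.

*Case 2: neither condition holds.* Then $V\ge R/2$, so

$$
K\ge nR/2,\qquad n\lambda\le(nR/2)^{-2/p}. \tag{12}
$$

We build a competitor that fits noise on the left of the cube and fits $f$ on the right. With $\zeta=\eta/(2p(p+1))$, choose powers of two

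$$
N_0\asymp\frac{(n^\eta/R)^{1/(2\alpha)}}{\ln^2n},\qquad N_2\asymp(nR)^{1/p}n^{-p\zeta},\qquad N_1\asymp N_2n^{-\zeta}.
$$

All three lie between $n^c$ and $n$, and $N_1^p\asymp nRn^{-\eta/2}$.

Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(0,1)^p$ and equal to one on $[\frac14,\frac34]^p$. Let $z\in\mathbb Z^p$ index the grid cubes of side $1/N_1$ in $[0,\frac14]\times[0,1]^{p-1}$. Define

$$
W_z=\sum_iT_i\,\chi(N_1x_i-z),\qquad v(x)=c_0\sqrt{N_1^p/n}\,\sum_z\operatorname{sign}(W_z)\,\chi(N_1x-z).
$$

We have $\mathbb EW_z^2\asymp n/N_1^p$ and $\mathbb EW_z^4\le C(n/N_1^p)^2$. Hölder's inequality gives $\mathbb E|W_z|\ge c\sqrt{n/N_1^p}$. Changing one observation changes $\sum_z|W_z|$ by at most 4. By McDiarmid's inequality, with probability at least $1-e^{-cN_1^p}$,

$$
\sum_iv(x_i)T_i\ge cc_0N_1^p,\qquad\text{while}\qquad\sum_iv(x_i)^2\le c_0^2N_1^p. \tag{13}
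$$

Lemma 5 provides two blocks of experts:

- The left block approximates $v$, with $m=p$, $N=N_2$ and $\alpha'=\lceil3/\zeta\rceil$. Its error is $O(n^{-3})$.
- The right block realizes an approximation $f'$ of $f$, with $m=d$ and $N=N_0$. Its error is $O(N_0^{-\alpha})$.

By (12) and the case assumption, each block has at most $K/2$ experts.

Pool the blocks, and add $C'(N_0^2+N_2^2)(x_1-\frac12)$ to the logits of the right block, with $C'$ large. The pooled model satisfies the gating bound and $Z\ge1$. The total gate $\omega(x)$ of the right block is deterministic, because the normalizers are. It is within $n^{-3}$ of zero for $x_1\le\frac14$ and of one for $x_1\ge\frac34$. The pooled density is therefore $s_h$, where $|h|\le\frac34$ and

$$
h-f=v+\omega(f'-f)+O(n^{-3}).
$$

Apply Hoeffding's inequality to the deterministic function $\omega(f'-f)$. For small $c_0$, (6) and (13) give w.h.p.

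$$
G(s_h)\ge cN_1^p-C(nN_0^{-2\alpha}+\ln n)\ge c'N_1^p,
$$

since $nN_0^{-2\alpha}\preceq nRn^{-\eta}$. A union bound covers all $O(\ln^3n)$ triples $(N_0,N_1,N_2)$.

The pooled model has $\|\psi\|_1\preceq N_0^{d+2}+N_0^dN_2^2+N_2^{p+2}$, and the middle term is at most the sum of the others. By the case assumption and (12),

$$
n\lambda\|\psi\|_1\preceq nRn^{-\eta}+N_1^pn^{-p\zeta}.
$$

This is polynomially smaller than $N_1^p$. Hence (5) gives $\hat G\ge cnRn^{-\eta/2}$. Proposition 10(b) and (11) yield $n\hat H_n^2+1\succeq nRn^{-\eta}$. By (10), the additive 1 can be dropped.

The last assertion of the theorem follows by balancing $\lambda^a$ against $(n\lambda)^{-p/2}/n$. ∎

## 4 Conclusions

For the sparse Hölder targets and unit-variance models studied here, we have found the worst-case rate exponent of the Lasso both for fixed $p$ and for $p\gg n$ with $\ln p=n^{o(1)}$. In the second regime, no choice of $K$ and $\lambda$ improves on the rate predicted by the $l_1$-oracle term at $\lambda=n^{-1/2}$. We have not treated intermediate growth of $p$, unknown variances, or the use of $A_\gamma$ as a third tuning parameter.

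# Supplement

## A Proofs of the propositions

For a deterministic conditional density $s$,

$$
\mathbb E\big[e^{G(s)/2}\mid x_1,\dots,x_n\big]=\prod_i\big(1-H(x_i)^2/2\big)\le e^{-nH_n^2/2}.
$$

So for any finite family $\mathcal N$ and any $z>0$, with probability at least $1-e^{-z}$,

$$
G(s)+nH_n^2\le2\ln|\mathcal N|+2z\qquad\text{for all }s\in\mathcal N. \tag{14}
$$

### A.1 Proof of Proposition 8

Let $N$ be the largest power of two not exceeding $r/\ln^2n$. If $N$ exceeds the constant in Lemma 5, apply that lemma to $f/\theta$ and let $h=\theta(f/\theta)'$. Otherwise let $h=0$, which needs two experts and no slopes.

In both cases $s_h$ has at most $K$ experts and $l_1$-norm at most $r^{d+2}-1$, and $\|h-f\|_\infty\preceq\theta r^{-\alpha}$. Only $O(\ln n)$ deterministic functions $h$ occur. By (6) and Hoeffding's inequality, w.h.p. all of them satisfy

$$
G(s_h)\ge-C\big(n\|h-f\|_\infty^2+\ln n\big).
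$$

Now apply (5). ∎

### A.2 Proof of Proposition 9

We use Maurey-type random rounding, in the manner of Barron et al. (2008).

*Rounding.* Assume $\delta M\le1$. Round each slope coefficient to an adjacent multiple of $\delta$, and each expert intercept to an adjacent multiple of $n^{-1/2}$, independently and without bias. Tildes denote rounded quantities, and $\tilde{\mathbb E}$ denotes expectation over the rounding.

A slope coefficient $b$ incurs an error of size at most $\delta$ and variance at most $\delta|b|$. It remains nonzero with probability at most $|b|/\delta$. So the number $J$ of nonzero rounded slope coefficients satisfies $\tilde{\mathbb E}J\le M/\delta$.

Put $M_k=\|\gamma_k\|_1+\|\beta_k\|_1$. At every $x$,

$$
\tilde{\mathbb E}\,e^{\tilde w_k-w_k}\le e^{\delta M_k}\le1+2\delta M_k,\qquad\tilde{\mathbb E}(\tilde\mu_k-\mu_k)^2\le\delta M_k+1/n .
$$

Jensen's inequality gives

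$$
\tilde{\mathbb E}\,\mathrm{KL}(g,\tilde g)=\tilde{\mathbb E}\ln(\tilde Z/Z)\le2\delta\sum_kM_kg_k. \tag{15}
$$

Let $\tau_k=g_k\phi(y-\mu_k)/s_\psi$. By Jensen's inequality again,

$$
\ln\frac{\tilde Z\tilde s}{Zs_\psi}\ge\sum_k\tau_k\Big[\tilde w_k-w_k+(y-\mu_k)(\tilde\mu_k-\mu_k)-\tfrac12(\tilde\mu_k-\mu_k)^2\Big].
$$

Taking expectations, we get for all $x$ and $y$

$$
\tilde{\mathbb E}\ln(s_\psi/\tilde s)\le\delta\sum_kM_k(2g_k+\tau_k)+1/n. \tag{16}
$$

For $|y|\le y_n$ we have $\tau_k\preceq g_k$. Also $\int\tau_ks_\psi\,dy=g_k$. Therefore both $G(\psi)-\tilde{\mathbb E}G(\tilde s)$ and $n\tilde{\mathbb E}\,\mathrm{KL}_n(s_\psi,\tilde s)$ are

$$
\preceq n\delta M\max_kP_ng_k+1. \tag{17}
$$

*Counting.* Mark any one expert. Among the others, merge those that have no slopes and share a mean. At most $J+C\sqrt n$ experts remain. Round their gating intercepts to multiples of $n^{-2}$. This changes the log-density and the log-gates by at most $2n^{-2}$. The marked model now belongs to a deterministic family, indexed by $(J,\delta)$, of log-cardinality at most $C(J+\sqrt n)\ln p$.

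*Part (a).* Apply (14) to each of these families with $z=J+\ln n$, and average over the rounding. W.h.p., for all $\psi$ and $\delta$,

$$
\tilde{\mathbb E}\big[G(\tilde s)+nH_n^2(s_f,\tilde s)\big]\preceq M/\delta+\sqrt n .
$$

Combine this with (17) and $\frac12H_n^2(s_f,s_\psi)\le H_n^2(s_f,\tilde s)+\mathrm{KL}_n(s_\psi,\tilde s)$.

*Part (b).* Let $\delta$ be the largest power of two not exceeding $t/\sqrt n$. If $\delta M>1$, the claim is trivial. Otherwise, let $\tilde u$ be the conditional mean of the rounded model after clipping each expert mean to $[-A_\beta,A_\beta]$. Gates and means are rounded independently, so (15) and Pinsker's inequality give, at every $x$,

$$
\tilde{\mathbb E}|\tilde g_k-g_k|+\tilde{\mathbb E}|\tilde u-u_\psi|\le C\sqrt{\delta M+1/n}.
$$

Apply Hoeffding's inequality over the families above, both to $\min\{|\tilde u-f|/t,1\}$ and to the marked gate. W.h.p., all their deviations $|P_n-P|$ are at most $C\sqrt{(J+\sqrt n)(\ln p)/n}$. Averaging over the rounding bounds the first deviation in (b) by

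$$
\frac Ct\sqrt{\delta M+1/n}+C\sqrt{\frac{(M/\delta+\sqrt n)\ln p}n}\preceq\Big(\frac{M+1}{t\sqrt n}\Big)^{1/2}.
$$

The same computation with $t=1$ and expert $k$ marked handles $g_k$. ∎

### A.3 Proof of Proposition 10

If $D=n$, parts (a) and (b) follow from (3), and (c) is trivial. Otherwise $\psi$ has resolution $r=\lceil D^{1/p}\rceil$ in dimension $p$.

Apply Lemma 6 with $\nu=(P+P_n)/2$. The exceptional set has $P$-measure at most $2n^{-2}$ and contains no design point. Passing from $\psi$ to $s\in\mathcal N_r$ changes $G$ by at most $1/n$. It changes $H_n$, and the conditional mean off the exceptional set, by $O(n^{-2})$. So it suffices to control the deterministic families $\mathcal N_r$, for which $\ln|\mathcal N_r|\preceq D$.

Part (a) is (14) with $z=2\ln n$.

For (b), put $U_i=((s/s_f)(Y_i|x_i)-1)\mathbf 1\{|Y_i|\le y_n\}$, so that $G(s)\le\sum_iU_i$. Given the design, the $U_i$ are independent with means at most $n^{-2}$. By Lemma 4, $|U_i|\preceq H(x_i)+1/n$. Hoeffding's inequality and a union bound give (b).

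For (c), apply the Dvoretzky–Kiefer–Wolfowitz inequality to the variables $|u_s-f|(x_i)$, where $u_s$ is the conditional mean of $s$, and take a union bound. The gap between $t$ and $2t$ absorbs the $O(n^{-2})$ errors. ∎

## B Proofs of technical lemmas

### B.1 Proof of Lemma 4

The bound on the means follows from the Cauchy–Schwarz inequality, since the second moments are bounded.

Both $s/\phi$ and $t/\phi$ lie between $e^{-A|y|-A^2/2}$ and $e^{A|y|}$. Splitting the integrals at $|y|=y_n$ gives

$$
X^2:=\int\frac{(s-t)^2}\phi\preceq H^2+n^{-2},\qquad\mathrm{KL}(t,s)\le\int\frac{(s-t)^2}s\preceq H^2+n^{-2}.
$$

Let $m_j$ be the difference of the $j$th moments of the two mixing laws. The Hermite expansion reads

$$
\frac{s-t}\phi=\sum_j\frac{m_j\mathrm{He}_j}{j!},\qquad\sum_j\frac{m_j^2}{j!}=X^2,\qquad|m_j|\le2A^j.
$$

Since $\mathrm{He}_j(y)=\mathbb E(y+i\xi)^j$ for a standard normal $\xi$, we have $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j$.

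Fix $\eta\in(0,1)$ and $|y|\le y_n$. By the Cauchy–Schwarz inequality, the terms with $j\le\eta\ln n$ contribute at most

$$
X\Big(\sum_{j\le\eta\ln n}\frac{(25\ln n)^j}{j!}\Big)^{1/2}\le X\,n^{(\eta/2)\ln(25e/\eta)}.
$$

Each later term is at most $2(C_\eta/\sqrt j)^j$, and these sum to at most $1/n$ for large $n$. Since $\eta$ is arbitrary and $\phi/t\preceq1$ on $[-y_n,y_n]$, the claim follows. ∎

### B.2 Proof of Lemma 5

We use Gaussian quasi-interpolation (Maz'ya and Schmidt, 2007). Multiply $h$ by a smooth cutoff with values in $[0,1]$, equal to one on $[0,1]^m$ and supported in $(-\frac12,\frac32)^m$. Extend the product 2-periodically. By Jackson's theorem, it is within $CLN^{-\alpha'}\le\frac18$ of a trigonometric polynomial $h_N$ with frequencies in $\pi\{-N,\dots,N\}^m$.

Let $\sigma=c/N$, and let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2I_m)$ density. Put $h^\circ=e^{-\sigma^2\Delta/2}h_N$, so that $\phi_\sigma*h^\circ=h_N$. For small $c$, Bernstein's inequality gives

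$$
\|h^\circ\|_\infty\le e^{m\pi^2c^2/2}\|h_N\|_\infty\le\tfrac34 .
$$

Let $\Lambda=(\sigma/\ln N)\mathbb Z^m\cap[-1,2]^m$, and define

$$
h'(x)=\frac{\sum_{z\in\Lambda}\phi_\sigma(x-z)h^\circ(z)}{\sum_{z\in\Lambda}\phi_\sigma(x-z)} .
$$

Multiply the numerator and the denominator by $(\sigma/\ln N)^m$. For $x\in[0,1]^m$, extending both sums to the whole lattice changes them by $O(e^{-cN^2})$. By Poisson summation, applied to each frequency, they then equal $h_N(x)$ and $1$ up to $O(N^me^{-\pi^2(\ln N)^2/2})$. This proves the error bound, and $|h'|\le\frac34$ is immediate.

Finally, $s_{\theta h'}$ has experts $(z,\pm)$ with means $\pm1$ and logits

$$
w_{z,\pm}(x)=\frac{z^\top x-\|z\|_2^2/2}{\sigma^2}+\ln\frac{1\pm\theta h^\circ(z)}2 .
$$

Summing over the sign removes $h$ and $\theta$ from $Z$. The term $z=0$ gives $Z\ge1$. ∎

### B.3 Proof of Lemma 6

The count in Step 1 adapts the parametrization of Minty (1962) and the approximation of convex sets by Dudley (1974). Step 2 uses moment matching as in Ghosal and van der Vaart (2001).

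Leave unchanged the at most $r^m$ experts with $\|\gamma_k\|_\infty>r^2$. Partition $[-r^2,r^2]^m$ into cubes $\Gamma$ of side $r$, with corners $\gamma_\Gamma$. Partition $[0,1]^m$ into cubes $Q$ of side $1/r$, with corners $x_Q$. Put

$$
Z_\Gamma=\sum_{\gamma_k\in\Gamma}e^{w_k},\qquad L=(m+7)\ln n .
$$

Call $(x,\Gamma)$ *significant* if $Z_\Gamma(x)\ge e^{-L}Z(x)$. Call $(Q,\Gamma)$ *active* if $(x,\Gamma)$ is significant for some $x\in Q$.

*Step 1: there are at most $Cr^mL^m$ active pairs.* If $(x,\Gamma)$ and $(x',\Gamma')$ are significant, then

$$
\ln\frac{Z_\Gamma(x)}{Z_\Gamma(x')}-\ln\frac{Z_{\Gamma'}(x)}{Z_{\Gamma'}(x')}\ge-2L .
$$

The gradient of $\ln Z_\Gamma$ lies in the closure of $\Gamma$. With $\xi=r(x-x')$ and $\xi'=(\gamma_\Gamma-\gamma_{\Gamma'})/r$, we deduce

$$
\xi^\top\xi'\ge-2L-2\sqrt m\,\|\xi\|_2 .
$$

The points $rx+\gamma_\Gamma/r$ lie in $[-r,2r]^m$, which is covered by $(3r)^m$ unit cubes. If our two pairs give points in the same unit cube, then $\|\xi+\xi'\|_2\le\sqrt m$. Hence

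$$
\|\xi\|_2^2=\xi^\top(\xi+\xi')-\xi^\top\xi'\le3\sqrt m\,\|\xi\|_2+2L .
$$

Both $\xi$ and $\xi'$ are thus $O(\sqrt L)$. Each unit cube therefore accounts for at most $CL^m$ active pairs.

*Step 2: reweighting.* Multiply $e^{w_k}$ by $c_k\ge0$ for each expert in the cubes $\Gamma$. We require two kinds of quantities to keep the values they have at $c\equiv1$:

- For each active $(Q,\Gamma)$, the sums $\sum_{\gamma_k\in\Gamma}c_ke^{w_k(x_Q)}\Pi(\gamma_k,\beta_{k0},\beta_k)$, for all monomials $\Pi$ of degree at most $2\lceil\ln n\rceil$.
- The integral $\int I_c\,d\nu$. Here, for $x\in Q$, $I_c(x)$ is the sum of $c_kg_k(x)$ over the experts whose cube $\Gamma$ forms an inactive pair with $Q$.

These are at most $r^m(\ln n)^C$ linear constraints. By Carathéodory's theorem for cones, they have a nonnegative solution with at most that many nonzero entries.

Let $(Q,\Gamma)$ be active, $x\in Q$, $\gamma_k\in\Gamma$ and $|y|\le y_n$. Then

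$$
e^{w_k(x)}\phi(y-\mu_k(x))=\phi(y)e^{\gamma_\Gamma^\top(x-x_Q)}\cdot e^{w_k(x_Q)}e^{E_k},
$$

where

$$
E_k=(\gamma_k-\gamma_\Gamma)^\top(x-x_Q)+y\mu_k(x)-\mu_k(x)^2/2 .
$$

The exponent $E_k$ is a polynomial of degree two in $(\gamma_k,\beta_{k0},\beta_k)$, and $|E_k|\le C\sqrt{\ln n}$. The Taylor polynomial of degree $\lceil\ln n\rceil$ therefore approximates $e^{E_k}$ with relative error at most $n^{-4}$. By the moment constraints, the contribution of $\Gamma$ to $Zs_\psi$ changes by a factor $1+O(n^{-4})$. Dropping the last two terms of $E_k$ gives the same for its contribution to $Z$.

For the inactive pairs, $I_1\le(2r)^me^{-L}\le n^{-6}$ everywhere. By Markov's inequality, $I_c\le n^{-4}$ outside a set of $\nu$-measure at most $n^{-2}$. Any two expert densities have ratio at most $n^{o(1)}$ on $[-y_n,y_n]$. So outside that set, the log-density changes by at most $n^{-3}$.

*Step 3: discretization.* At most $r^m(\ln n)^C$ experts remain. Shift the gating intercepts so that the largest is zero. Delete the experts with intercept below $-n^{B+1}$, whose gates are uniformly exponentially small. All remaining coefficients are polynomially bounded. Rounding them to a sufficiently fine polynomial grid changes the log-density by at most $n^{-3}$ on $[0,1]^m\times[-y_n,y_n]$. Let $\mathcal N_r$ be the set of possible outcomes.

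The last assertion follows from Lemma 4, because both densities put mass at most $n^{-7}$ outside $[-y_n,y_n]$. ∎

### B.4 Proof of Lemma 7

We use a counting argument of a standard kind; see, for example, Maiorov et al. (1999). Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. With independent uniform signs $\xi_{N,z}$, put

$$
f_*(x)=\sum_{N=2,4,8,\dots}b_N\sum_{z\in\{0,\dots,N-1\}^d}\xi_{N,z}\,\chi(Nx-z),\qquad b_N=\frac{c_0N^{-\alpha}}{\ln^2N}.
$$

The bumps at each scale have disjoint supports, so $\|f_*\|_{C^\alpha}\le Cc_0$.

Fix $n$, a dyadic cube $Q$ of side $\rho$, and $r$, which we may round up to an integer. Lemma 6 gives $\ln|\mathcal N_r|\le r^d(\ln n)^{C_1}$, with $C_1\ge1$. Let $N'$ be the smallest power of two above $r(\ln n)^{C_1+2}$, and put $N=N'/\rho$. Condition on all signs except the $(N')^d$ signs of scale $N$ inside $Q$.

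Fix $s\in\mathcal N_r$ and transport its conditional mean to $Q$. At each point where one of these bumps equals one, the two possible values of $\theta_nf_*$ differ by $2\theta_nb_N$. So, with probability at least $\frac12$ and independently for each bump, the error is at least $\theta_nb_N$ on at least half of the set where the bump equals one.

By Hoeffding's inequality, this happens for at least a quarter of the bumps, except with probability $e^{-(N')^d/8}$. The error is then at least $\theta_nb_N$ on a fraction $2^{-d-3}$ of $Q$.

A union bound over $\mathcal N_r$ leaves a failure probability of at most $e^{-\ln^2n}$. There are polynomially many pairs $(Q,r)$ for each $n$. By the Borel–Cantelli lemma, some choice of signs works for all large $n$ and all these pairs.

Finally, apply Lemma 6 with $\nu=P$ to pass from $\mathcal N_r$ to an arbitrary model of resolution $r$. Its $O(n^{-2})$ errors are negligible, because $\theta_nb_N\ge n^{-5/4}$ for large $n$. ∎
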